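\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\vfi}{\varphi}
\newcommand{\into}{\int_\Omega}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\om}{\overline m}

\title{Maximizing the total population under Gompertz growth:\\
all diffusion rates on an interval, and an isoperimetric limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

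\begin{document}
\maketitle

\begin{abstract}
We consider the total population of a stationary diffusive Gompertz model as a function of a treatment subject to $L^1$--$L^\infty$ constraints. For constant growth rate and constant maximal dose, Bulai, Gladiali and Pellacci proved that on an interval, if the diffusion rate is large, every maximizer is the full dose on a subinterval touching the boundary. We prove this for every diffusion rate, so that the fragmentation known for logistic growth never occurs in this problem.

With the same constant coefficients and in any dimension, we show that the total population is strictly decreasing in the diffusion rate for every nonconstant treatment. In dimension at least two, the optimal sets converge along subsequences to relative isoperimetric sets as the diffusion vanishes. For variable coefficients, we show that the total population is strictly convex in the treatment. If moreover the dimension is at least two and the maximal dose is bounded away from zero, the critical level set of the switching function of a maximizer is negligible.
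\end{abstract}

\section{Introduction}

A tumor that spreads by diffusion, grows according to the Gompertz law and is exposed to a treatment $m(x)$ has an equilibrium density $u$ solving
\begin{equation}\label{P}
\begin{cases}
-d\Delta u=s(x)u\ln\frac Ku-m(x)u&\text{in }\Omega,\\
u>0&\text{in }\Omega,\\
\partial_\nu u=0&\text{on }\partial\Omega.
\end{cases}
\end{equation}
Here $d>0$ is the diffusion rate, $K>0$ is the carrying capacity, and the growth rate is a measurable function with $0<\underline s\le s(x)\le\overline s$. Throughout the paper $\Omega\subset\R^n$ is a bounded connected open set which is either of class $C^2$ or a box, that is, a product of intervals. Given a maximal dose $0\le\om\in L^\infty(\Omega)$ and a budget $0<M<\into\om$, the admissible controls and the total population are
\[
\Mcal:=\Big\{m\in L^\infty(\Omega):\ 0\le m\le\om,\ \into m=M\Big\},\qquad J_d(m):=\into u .
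\]

The optimization of $J_d$ over $\Mcal$ was studied by Bulai, Gladiali and Pellacci \cite{BGP}. They proved that maximizers are bang-bang. For $\Omega=(0,1)$, $s$ constant and $\om\equiv1$, they found $\hat d>0$ such that for $d>\hat d$ the maximizers are $\chi_{(0,M)}$ and $\chi_{(1-M,1)}$ \cite[Theorem 1.3]{BGP}. Their proof is an expansion at $d=\infty$, modelled on the one in \cite{MNP20} for logistic growth.

For logistic growth the restriction to large $d$ is necessary, because optimal sets split into more and more pieces as $d\to0^+$ (see \cite{MRB,HK,MNP22}, and \cite{Nadin,HL} for the one-dimensional structure). The simulations in \cite{BGP} suggest that the Gompertz model behaves differently. Our main result confirms this.

\begin{theorem}\label{th:1d}
Let $\Omega=(0,1)$, let $s$ and $\om$ be positive constants, and set $V:=M/\om$. For every $d>0$, the functional $J_d$ has exactly two maximizers in $\Mcal$, namely $\om\chi_{(0,V)}$ and $\om\chi_{(1-V,1)}$.
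\end{theorem}

Since $J_d$ is not the energy of \eqref{P}, the P\'olya--Szeg\H{o} inequality gives no direct information. Instead, we extract from the state a monotone solution joining its minimum to its maximum, and we move the remaining treated and untreated tissue to the two ends. We show that this increases the population unless the state was already monotone. The extraction is related to the clipping of oscillations in fourth order variational problems \cite{KKV}; decompositions of the logistic state at its critical points are used in \cite{Nadin,HL}. Once the state is monotone, conservation of the Hamiltonian leaves room for one switch only. This last step adapts an argument of Nadin \cite[Lemma 2.1]{Nadin}.

The construction changes the control by a finite amount, so we need more than a Taylor expansion of $J_d$. It turns out that $J_d$ is convex, also for variable coefficients. Recall from \cite{BGP} that the adjoint state $p$ and the switching function $\vfi$ of a control $m$ are given by
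\begin{equation}\label{adj}
-d\Delta p+\Big(m+s-s\ln\frac Ku\Big)p=1\ \text{ in }\Omega,\qquad \partial_\nu p=0\ \text{ on }\partial\Omega,\qquad \vfi:=up .
\end{equation}

\begin{theorem}\label{th:convex}
Let $d>0$; the functions $s$ and $\om$ need not be constant.
\begin{enumerate}
\item[(i)] $J_d$ is strictly convex on $\Mcal$. In particular, it has a unique minimizer.
\item[(ii)] Assume $n\ge2$ and $\operatorname{ess\,inf}\om>0$. If $m^*$ is a maximizer with switching function $\vfi^*$, there is $c>0$ such that
\[
m^*=\om\chi_{\{\vfi^*<c\}}\qquad\text{and}\qquad|\{\vfi^*=c\}|=0 .
\]
\end{enumerate}
\end{theorem}

Uniqueness of the minimizer was known for $s$ constant and $\om\ge M/|\Omega|$ \cite[Theorem 1.1]{BGP}. Part (ii) sharpens \cite[Theorem 1.2]{BGP}, where the optimal set is $\{\vfi^*<c\}$ or $\{\vfi^*\le c\}$ and the level set may have positive measure. Like \cite{MNP22,FMP}, its proof uses the second order gain of a suitable perturbation. The change of unknown $\ln u$ behind part (i) also appears in \cite{FMP} and in \cite[Remark 3.2]{BGP}.

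Two further questions are raised in \cite{BGP}: the monotone dependence on $d$ observed numerically, and the singular limit $d\to0^+$. For constant $s$ the first has the following answer, which is false for logistic growth \cite{Lou}.

\begin{theorem}\label{th:mono}
Let $n\ge1$ and let $s$ be constant. For every nonconstant $m\in\Mcal$ one has $\partial_dJ_d(m)<0$ for all $d>0$. If $\om$ is constant as well, then $d\mapsto\max_{\Mcal}J_d$ is strictly decreasing on $(0,\infty)$.
\end{theorem}

The second question leads to a counterpart of Theorem \ref{th:1d} in higher dimension. Let $P(E;\Omega)$ be the perimeter of $E$ relative to $\Omega$, and let
\begin{equation}\label{iso}
I_\Omega(V):=\min\{P(E;\Omega):\ E\subset\Omega,\ |E|=V\}.
\end{equation}

\begin{theorem}\label{th:iso}
Let $n\ge2$, let $s$ and $\om$ be positive constants, and set $V:=M/\om$. There is $\sigma\in(0,\infty)$, depending only on $n$ and $\om/s$, such that
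\[
\frac1K\max_{\Mcal}J_d=|\Omega|-\big(1-e^{-\om/s}\big)V-\sigma I_\Omega(V)\sqrt{d/s}+o(\sqrt d)\qquad\text{as }d\to0^+ .
\]
If $d_k\to0^+$ and $m_k$ maximizes $J_{d_k}$, then a subsequence of $(m_k)$ converges in $L^1(\Omega)$ to $\om\chi_E$, where $E$ solves \eqref{iso}.
\end{theorem}

This is a result of Modica--Mortola type \cite{Modica}. Its proof follows the scheme of \cite{ADM}: blow-up as in \cite{FM} for the lower bound, and polyhedral approximation for the upper bound. The constant $\sigma$ is defined by the cell problem \eqref{sigma}; we do not compute it. In a square, the theorem accounts for the quarter disc found numerically in \cite[Figure 7]{BGP} (see Corollary \ref{cor:square}).

Section \ref{se:ell} contains the basic identities for the state and the adjoint state. Theorems \ref{th:convex} and \ref{th:mono} are proved in Sections \ref{se:bang} and \ref{se:mono}, Theorem \ref{th:1d} in Section \ref{se:1d}, and Theorem \ref{th:iso} in Section \ref{se:small}.

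\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $\chi_E$ is the characteristic function of $E$, $|E|$ is its Lebesgue measure, and $t^+:=\max\{t,0\}$. Controls that agree almost everywhere are identified.
\item $C$ is a positive constant that may change from line to line.
\item Replacing $u$ by $u/K$, we assume from now on that $K=1$.
\end{itemize}

\section{The elliptic problem and the adjoint state}\label{se:ell}

Let $0\le m\in L^\infty(\Omega)$. The constants $e^{-\|m\|_\infty/\underline s}$ and $1$ are a subsolution and a supersolution of \eqref{P}. The problem has a unique solution, called the state of $m$, and
\begin{equation}\label{bounds}
e^{-\|m\|_\infty/\underline s}\le u\le1 .
\end{equation}
Moreover $J_d$ attains its maximum and its minimum on $\Mcal$, by weak-$*$ compactness. For these facts see \cite[Propositions 2.1 and 2.6]{BGP}. By elliptic regularity $u\in W^{2,q}(\Omega)$ for all $q<\infty$, so $u\in C^1(\overline\Omega)$. In a box, boundary regularity follows by even reflection.

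If $u,\tilde u$ are the states of $m,\tilde m$ and $z:=\ln(\tilde u/u)$, then $u\tilde u\nabla z=u\nabla\tilde u-\tilde u\nabla u$. The two equations therefore give
\begin{equation}\label{diff}
d\into u\tilde u\,\nabla z\cdot\nabla\psi+\into su\tilde u\,z\psi=-\into u\tilde u(\tilde m-m)\psi\qquad\text{for all }\psi\in H^1(\Omega).
\end{equation}

\begin{lemma}\label{le:adj}
Problem \eqref{adj} has a unique solution $p$. It belongs to $C^1(\overline\Omega)$, it is positive on $\overline\Omega$, and
\begin{equation}\label{adjweak}
d\into(u\nabla p-p\nabla u)\cdot\nabla\psi+\into u(sp-1)\psi=0\qquad\text{for all }\psi\in H^1(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Write $p=uh$. By \eqref{P}, problem \eqref{adj} is equivalent to
\[
-d\operatorname{div}(u^2\nabla h)+su^2h=u,\qquad\partial_\nu h=0,
\]
whose weak form is \eqref{adjweak}. This problem is coercive, hence uniquely solvable. Since $u\le1$, the constant $1/\overline s$ is a subsolution, so $h\ge1/\overline s$. Regularity follows from \eqref{adj}, whose coefficients are bounded.
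\end{proof}

The following exact expansion will be used repeatedly.

\begin{proposition}\label{pr:exp}
Let $m,\tilde m\in L^\infty(\Omega)$ be nonnegative, with states $u,\tilde u$. Let $\vfi$ be the switching function of $m$ and $z:=\ln(\tilde u/u)$. Then
\begin{equation}\label{exp}
J_d(\tilde m)=J_d(m)-\into\vfi(\tilde m-m)+\Rcal,\qquad
\Rcal:=d\into\vfi|\nabla z|^2+\into u(e^z-1-z).
\end{equation}
In particular, $\Rcal>0$ unless $\tilde m=m$.
\end{proposition}

\begin{proof}
Let $v=\ln u$. Testing \eqref{P} with $\vfi/u$ gives
\[
d\into\nabla v\cdot\nabla\vfi-d\into\vfi|\nabla v|^2+\into\vfi(sv+m)=0 .
\]
Testing the equation of $\tilde u$ with $\vfi/\tilde u$ gives the same identity for $v+z$ and $\tilde m$. Their difference is
\[
d\into(\nabla\vfi-2\vfi\nabla v)\cdot\nabla z+\into s\vfi z=d\into\vfi|\nabla z|^2-\into\vfi(\tilde m-m).
\]
Since $\nabla\vfi-2\vfi\nabla v=u\nabla p-p\nabla u$, the left-hand side equals $\into uz$ by \eqref{adjweak}. Together with $J_d(\tilde m)-J_d(m)=\into u(e^z-1)$, this proves \eqref{exp}. If $\Rcal=0$, then $z=0$, and so $\tilde m=m$.
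\end{proof}

\section{Convexity and the bang-bang property}\label{se:bang}

We first observe that \eqref{exp} contains the bang-bang property of \cite[Theorem 1.2]{BGP}.

\begin{lemma}\label{le:bang}
Let $m$ maximize $J_d$ in $\Mcal$, with switching function $\vfi$. There is $c>0$ such that $m=\om\chi_{\{\vfi<c\}}$ or $m=\om\chi_{\{\vfi\le c\}}$.
\end{lemma}

\begin{proof}
By \eqref{exp}, $m$ is the unique minimizer in $\Mcal$ of $\tilde m\mapsto\into\vfi\tilde m$. Choose $c$ with
\[
\int_{\{\vfi<c\}}\om\le M\le\int_{\{\vfi\le c\}}\om .
\]
Then $c>0$, because $\vfi>0$. The minimizers of the linear functional are exactly the elements of $\Mcal$ that equal $\om$ on $\{\vfi<c\}$ and vanish on $\{\vfi>c\}$. If both inequalities were strict, there would be more than one such element. Hence one of them is an equality, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
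By Proposition \ref{pr:exp}, at each point of $\Mcal$ the functional $J_d$ has an affine minorant which touches it only at that point. This proves (i).

For (ii), let $m,\vfi,c$ be as in Lemma \ref{le:bang}, and suppose that $Z:=\{\vfi=c\}$ has positive measure. Put $\tau=1$ if $m=0$ on $Z$, and $\tau=-1$ if $m=\om$ on $Z$. Let $f:=\tau(c-\vfi)$. Since $0<M<\into\om$, both $\{f>0\}$ and $\{f\le0\}$ have positive measure. As $\Omega$ is connected, there are arbitrarily small balls $B\Subset\Omega$ meeting both sets in positive measure. Fix one with $|B|<|Z|$, and fix a density point $x_0\in\Omega\setminus\overline B$ of $Z$.

As $t\to0^+$, the functions $f_t:=\min\{f^+,t\}/t$ converge in $L^1(B)$ to a nonconstant function. By the Poincar\'e inequality, $\int_B|\nabla f_t|$ stays bounded away from zero. Since $|\nabla f_t|\le t^{-1}\|\nabla\vfi\|_\infty\chi_{\{0<f<t\}}$, there is $c_1>0$ such that for small $t$ we can choose
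\[
A_t\subset B\cap\{0<f<t\},\qquad Z_t=Z\cap B_{r(t)}(x_0),\qquad|A_t|=|Z_t|=c_1t,
\]
with $r(t)\to0$. Let $\delta:=\operatorname{ess\,inf}\om$ and $\tilde m:=m+\tau\delta(\chi_{Z_t}-\chi_{A_t})$, which belongs to $\Mcal$. By \eqref{bounds} the corresponding $z$ is bounded uniformly in $t$. Hence \eqref{exp} and the maximality of $m$ give
\[
\|z\|_{H^1}^2\le C\Rcal\le C\into(\vfi-c)(\tilde m-m)=C\delta\int_{A_t}f\le Ct^2 .
\]
Take $\psi\in C_c^\infty(\Omega\setminus\overline B)$ equal to $1$ near $x_0$. For small $t$, \eqref{diff} yields
\[
t\le C\int_{Z_t}u\tilde u\le C\|z\|_{H^1}\|\psi\|_{H^1}\le Ct\|\psi\|_{H^1},
\]
with $C$ independent of $t$ and $\psi$. But points have zero capacity when $n\ge2$, so $\|\psi\|_{H^1}$ can be made arbitrarily small. This is a contradiction.
\end{proof}

\section{Monotonicity with respect to $d$}\label{se:mono}

\begin{proof}[Proof of Theorem \ref{th:mono}]
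The linearization of \eqref{P} is the operator $\mathcal L$ on the left-hand side of \eqref{adj}, and it is invertible by the proof of Lemma \ref{le:adj}. By the implicit function theorem in $\{u\in W^{2,q}(\Omega):\partial_\nu u=0\}$, with $q>\max\{n,2\}$, the state is a $C^1$ function of $d$ and $\mathcal L(\partial_du)=\Delta u$. Therefore
\[
\partial_dJ_d(m)=\into p\Delta u=-\into\nabla p\cdot\nabla u .
\]
Since $s$ is constant, we may take $\psi=\ln(sp)$ in \eqref{adjweak}, and we obtain
\[
\partial_dJ_d(m)=-\into\frac up|\nabla p|^2-\frac1d\into u\,(sp-1)\ln(sp)\le0 .
\]
Equality forces $p\equiv1/s$. Then \eqref{adjweak} with $\psi=u$ shows that $u$ is constant, and so is $m$.

If $\om$ is constant, maximizers are nonconstant by Lemma \ref{le:bang}. Given $d_1<d_2$ and a maximizer $m$ of $J_{d_2}$, we conclude that $\max_\Mcal J_{d_2}=J_{d_2}(m)<J_{d_1}(m)\le\max_\Mcal J_{d_1}$.
\end{proof}

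\section{Proof of Theorem \ref{th:1d}}\label{se:1d}

We divide $m$ by $s$ and dilate the interval by the factor $L:=\sqrt{s/d}$. Thus we may assume $d=s=1$, $\Omega=(0,L)$ and $0\le m\le\kappa$, where $\kappa$ is the original ratio $\om/s$. The state and the adjoint state belong to $W^{2,\infty}$ and solve
\begin{equation}\label{ode}
u''=u(\ln u+m),\qquad p''=(\ln u+m+1)p-1,
\end{equation}
with Neumann conditions. We write $J$ for the total population, and we use the same terminology on any bounded interval.

Let $u$ be a nonconstant state, $\alpha:=\min u$ and $\beta:=\max u$. Then
\begin{equation}\label{strict}
e^{-\kappa}<\alpha<\beta<1 .
\end{equation}
Indeed, both $y=1-u$ and $y=u-e^{-\kappa}$ satisfy $y\ge0$ and $y''\le Cy$. At a zero of $y$ in $[0,L]$ we would also have $y'=0$, and Gronwall's lemma would give $y\equiv0$.

The first lemma extracts a monotone state from $u$ by keeping, at each height, the steepest branch.

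\begin{lemma}\label{le:clip}
Let $0\le m\le\kappa$ have a nonconstant state $u$ on $(0,L)$. There are a Borel set $S\subset(0,L)$, of measure $L_0>0$, and a control $0\le m_0\le\kappa$ on $(0,L_0)$ whose state $u_0$ increases from $\alpha$ to $\beta$, such that
\begin{equation}\label{equi}
\int_SF(u,m)=\int_0^{L_0}F(u_0,m_0)\qquad\text{for every continuous }F .
\end{equation}
If $L_0=L$, then $u$ is strictly monotone.
\end{lemma}

\begin{proof}
Fix a Borel representative of $m$, and let $I_1,I_2,\dots$ be the components of $\{u'\ne0\}$. The restriction of $u$ to $I_i$ has a $C^1$ inverse $\xi_i$. Define $W_i:=(u'\circ\xi_i)^2$ on $u(I_i)$, and $W_i:=0$ on the rest of $[\alpha,\beta]$. Then
\[
W_i'(t)=2u''(\xi_i(t))=2t\big(\ln t+m(\xi_i(t))\big)\qquad\text{for a.e. }t\in u(I_i).
\]
Since $u'$ vanishes at both ends of $I_i$, the functions $W_i$ are Lipschitz on $[\alpha,\beta]$ with a common constant, and they vanish at $\alpha$ and $\beta$. So $W:=\sup_iW_i$ is Lipschitz and $W(\alpha)=W(\beta)=0$.

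The critical values of $u$ form a null set, so $W>0$ almost everywhere. Where $W>0$ the supremum is attained, because $W_i\le\|u''\|_\infty^2|I_i|^2$ and $\sum_i|I_i|\le L$. Let $T_i$ be the set of those $t$ with $W(t)>0$ for which $i$ is the first index attaining it. Set
\[
S:=\bigcup_i\xi_i(T_i),\qquad\mu:=m\circ\xi_i\ \text{ on }T_i,\qquad\mu:=0\ \text{ on }\{W=0\}.
\]
We have $W'=W_i'$ a.e.\ on $T_i$, hence $W'(t)=2t(\ln t+\mu(t))$ a.e.\ in $(\alpha,\beta)$. Changing variables on each $I_i$ gives
\begin{equation}\label{change}
\int_SF(u,m)=\int_\alpha^\beta F(t,\mu(t))\,W(t)^{-1/2}\,dt .
\end{equation}
In particular $\int_\alpha^\beta W^{-1/2}=|S|=L_0$.

The function $X(t):=\int_\alpha^tW^{-1/2}$ is absolutely continuous and strictly increasing. Let $u_0:[0,L_0]\to[\alpha,\beta]$ be its inverse, and let $m_0:=\mu\circ u_0$. The substitution $y=X(t)$ turns \eqref{change} into \eqref{equi}. It also gives
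\[
\int_0^y\sqrt{W(u_0)}=u_0(y)-\alpha,\qquad
\int_0^yu_0(\ln u_0+m_0)=\int_\alpha^{u_0(y)}\frac{W'}{2\sqrt W}=\sqrt{W(u_0(y))}.
\]
For the last equality, replace $W$ by $W+\delta$ and let $\delta\to0^+$, using $W^{-1/2}\in L^1$. Hence $u_0'=\sqrt{W(u_0)}$ vanishes at both ends and $u_0''=u_0(\ln u_0+m_0)$. Thus $u_0$ is the state of $m_0$.

Finally, if $L_0=L$, then $\int_0^L|u'|=\int_S|u'|=\sum_i|T_i|=\beta-\alpha$, so $u$ is monotone. It is strictly monotone because $u'\ne0$ on $S$.
\end{proof}

The second lemma compares a monotone state with its switching function near the ends of the interval.

\begin{lemma}\label{le:flux}
Let $u$ be a nondecreasing state on $(x_-,x_+)$, with switching function $\vfi$. Then for all $x\in[x_-,x_+]$
\[
\int_{x_-}^x\vfi\le\int_{x_-}^xu,\qquad\int_x^{x_+}\vfi\ge\int_x^{x_+}u .
\]
\end{lemma}

\begin{proof}
Let $j:=up'-pu'$. Then $j(x_\pm)=0$, and \eqref{ode} gives $j'=u(p-1)=\vfi-u$. In particular $j\in C^2$, and both inequalities say that $j\le0$. Suppose that $j$ has a positive maximum, necessarily at an interior point. At that point $p=1$ and $up'=j+pu'>0$. Hence $j''=up'>0$ there, which is impossible at a maximum.
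\end{proof}

\begin{proposition}\label{pr:monotone}
The state of every maximizer is strictly monotone.
\end{proposition}

\begin{proof}
Let $m$ be a maximizer. It is nonconstant by Lemma \ref{le:bang}, and so is its state $u$. Apply Lemma \ref{le:clip}, and suppose that $S^c:=(0,L)\setminus S$ has positive measure. Set
\[
a:=\int_{S^c}\frac m\kappa,\qquad b:=\int_{S^c}\Big(1-\frac m\kappa\Big),\qquad\text{so that }a+b=L-L_0>0 .
\]

{\bf Step 1.} We estimate the population on $S^c$. By the Neumann conditions, the integrals of $u(\ln u+m)$ over $(0,L)$ and of $u_0(\ln u_0+m_0)$ over $(0,L_0)$ vanish. By \eqref{equi}, also $\int_{S^c}u(\ln u+m)=0$. Therefore
\[
\int_{S^c}u=\int_{S^c}\Big[\frac m\kappa\,u(1-\ln u-\kappa)+\Big(1-\frac m\kappa\Big)u(1-\ln u)\Big].
\]
On $[e^{-\kappa},1]$ the function $t(1-\ln t-\kappa)$ is decreasing, while $t(1-\ln t)$ is increasing. Using \eqref{equi} again, we find
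\begin{equation}\label{upper}
J(m)\le\int_0^{L_0}u_0+a\alpha(1-\ln\alpha-\kappa)+b\beta(1-\ln\beta).
\end{equation}

{\bf Step 2.} We build a better control. On the interval $(-a,L_0+b)$, which has length $L$, define
\[
(u_1,m_1,m_2):=\begin{cases}
(\alpha,\,-\ln\alpha,\,\kappa)&\text{on }(-a,0),\\
(u_0,\,m_0,\,m_0)&\text{on }[0,L_0],\\
(\beta,\,-\ln\beta,\,0)&\text{on }(L_0,L_0+b).
\end{cases}
\]
By \eqref{equi}, $\int m_2=\kappa a+\int_Sm=\int_0^Lm$, so a translate of $m_2$ is admissible. Since $u_0'$ vanishes at $0$ and $L_0$, the nondecreasing function $u_1$ is the state of $m_1$. Let $\vfi_1$ be its switching function.

By \eqref{strict} we have $\kappa+\ln\alpha>0$ and $-\ln\beta>0$; in particular $m_2\ne m_1$. Proposition \ref{pr:exp}, which does not require equal masses, and Lemma \ref{le:flux} give
\begin{align*}
J(m_2)&>J(m_1)-(\kappa+\ln\alpha)\int_{-a}^0\vfi_1+(-\ln\beta)\int_{L_0}^{L_0+b}\vfi_1\\
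&\ge\int_0^{L_0}u_0+a\alpha+b\beta-(\kappa+\ln\alpha)a\alpha-b\beta\ln\beta .
\end{align*}
The last expression is the right-hand side of \eqref{upper}. So $J(m_2)>J(m)$, a contradiction. Hence $L_0=L$, and $u$ is strictly monotone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1d}]
Let $m$ be a maximizer. By Proposition \ref{pr:monotone}, after a reflection its state is strictly increasing, so $\alpha<u<\beta$ in $(0,L)$. With $c>0$ from Lemma \ref{le:bang}, consider the Lipschitz function
\[
H:=u'p'+u-\vfi\ln u+\kappa(c-\vfi)^+ .
\]
Since $\vfi'=0$ a.e.\ on $\{\vfi=c\}$, the last term has derivative $-m\vfi'$ almost everywhere. Moreover, by \eqref{ode},
\[
(u'p')'=(\ln u+m)\vfi'+pu'-u',\qquad(\vfi\ln u)'=\vfi'\ln u+pu' .
\]
Thus $H$ is constant. With $\gamma(t):=t-c\ln t$ we can write
\[
H=u'p'+\gamma(u)+(\vfi-c)^+(-\ln u)+(c-\vfi)^+(\kappa+\ln u),
\]
where the last two terms are nonnegative. Evaluating at $0$ and $L$ gives $H\ge\max\{\gamma(\alpha),\gamma(\beta)\}$. As $\gamma$ is strictly convex, $H>\gamma(u)$ in $(0,L)$.

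At every point of $(0,L)$ where $\vfi=c$ we therefore have $u'p'=H-\gamma(u)>0$. Hence $u'>0$, $p'>0$ and $\vfi'>0$ there. It follows that $\vfi-c$ has at most one zero in $(0,L)$, at which it passes from negative to positive values. By Lemma \ref{le:bang}, $m=\kappa\chi_{(0,x_0)}$, and $x_0$ is fixed by the mass constraint. A maximizer exists and $J$ is invariant under reflection, so this control and its mirror image are exactly the maximizers.
\end{proof}

\begin{remark}
Let $\Omega=(0,1)$ and let $s$ be constant. Suppose that $\om\le\Lambda$ for a constant $\Lambda$, with equality on $(0,M/\Lambda)$. Comparison with the larger class in which $\om\equiv\Lambda$ shows that $\Lambda\chi_{(0,M/\Lambda)}$ is a maximizer for every $d>0$. The only other possible maximizer is its mirror image. For large $d$, this comparison is made in \cite[Corollary 7.7]{BGP}.
\end{remark}

\section{Asymptotic study as $d\to0^+$}\label{se:small}

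In this section $n\ge2$ and $s,\om$ are constant. We set $\kappa:=\om/s$ and $\e:=\sqrt{d/s}$, and we assume $\e\le1$. Constants $C$ depend only on $n$, $\kappa$ and $\Omega$. For a measurable set $E$ and $t\in[e^{-\kappa},1]$, define the following functions of $x$:
\[
U_E:=e^{-\kappa\chi_E},\qquad\rho_E(t):=t\ln\frac t{U_E}-t+U_E .
\]
Since $\rho_E''(t)=1/t$, we have
\begin{equation}\label{quad}
\tfrac12(t-U_E)^2\le\rho_E(t)\le\tfrac12e^\kappa(t-U_E)^2
\end{equation}
and $|\rho_E'|\le C\sqrt{\rho_E}$. Thus $\sqrt{\rho_E}$ is Lipschitz in $t$, and for $\lambda\in(0,1)$
\begin{equation}\label{young}
\rho_E(t)\le(1+\lambda)\rho_E(t')+C\lambda^{-1}(t-t')^2 .
\end{equation}

The state of $\om\chi_E$ solves $\e^2\Delta u=u\ln(u/U_E)$, so $\into u\ln(u/U_E)=0$. Consequently
\begin{equation}\label{deficit}
J_d(\om\chi_E)=|\Omega|-(1-e^{-\kappa})|E|-\e\Fcal_\e(E),\qquad\Fcal_\e(E):=\frac1\e\into\rho_E(u).
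\end{equation}
By Lemma \ref{le:bang}, the maximizers of $J_d$ correspond to the minimizers of $\Fcal_\e$ among sets of measure $V$.

\subsection{Local estimates}

We call $(E,u)$ an \emph{$\e$-pair} in an open set $A$ if $e^{-\kappa}\le u\le1$ and $\e^2\Delta u=u\ln(u/U_E)$ in $A$. No boundary condition is imposed. After a dilation by $1/\e$, the local $W^{2,q}$ estimates give
\begin{equation}\label{grad}
\e|\nabla u|\le C
\end{equation}
at all points at distance at least $\e$ from $\partial A$. If $u$ is the state of $\om\chi_E$, then \eqref{grad} holds in all of $\Omega$. Indeed, if $\Omega$ is $C^2$ the domains $\Omega/\e$ are uniformly $C^2$, and in a box we can reflect.

Fix a smooth $\Psi:[e^{-\kappa},1]\to[0,1]$ which equals $1$ near $e^{-\kappa}$ and $0$ near $1$.

\begin{lemma}\label{le:local}
\begin{enumerate}
\item[(a)] If $(E,u)$ is an $\e$-pair, then wherever \eqref{grad} holds
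\[
|\chi_E-\Psi(u)|+\e|\nabla(\Psi(u))|\le C\rho_E(u).
\]
\item[(b)] If $u$ is the state of $\om\chi_E$, $g\in BV(\Omega;[0,1])$ and $\zeta\in C^1(\overline\Omega)$, then
\[
\frac1\e\into\zeta^2\rho_E(u)\le C\Big(\frac1\e\into\zeta^2|\chi_E-g|+\into\zeta^2\,\mathrm d|Dg|+\e\into|\nabla\zeta|^2\Big).
\]
\item[(c)] If $(E,u)$ and $(E,\tilde u)$ are $\e$-pairs in $A$ and $\zeta\in C_c^1(A)$, then
\[
\int_A\zeta^2(u-\tilde u)^2\le C\e^2\int_A|\nabla\zeta|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left-hand side is bounded, and it vanishes where $|u-U_E|$ is below a fixed positive constant. Elsewhere $\rho_E(u)$ is bounded below by \eqref{quad}.

(b) By strict approximation in $BV$ we may assume $g\in C^1(\overline\Omega)$. Let $G:=1-(1-e^{-\kappa})g$, so that $|G-U_E|\le|g-\chi_E|$ and $|u-G|\le1$. Test the equation with $\zeta^2(u-G)$. By \eqref{grad} and Young's inequality,
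\begin{align*}
\into\zeta^2(u-G)u\ln\frac u{U_E}
&=\e^2\into\big(-\zeta^2|\nabla u|^2+\zeta^2\nabla u\cdot\nabla G-2\zeta(u-G)\nabla u\cdot\nabla\zeta\big)\\
&\le C\e\into\zeta^2|\nabla g|+\e^2\into|\nabla\zeta|^2 .
\end{align*}
On the other hand, $(u-G)u\ln(u/U_E)\ge e^{-\kappa}(u-U_E)^2-\kappa|g-\chi_E|$. We conclude by \eqref{quad}.

(c) As in \eqref{diff}, $z=\ln(\tilde u/u)$ solves $\e^2\operatorname{div}(u\tilde u\nabla z)=u\tilde uz$. Testing with $\zeta^2z$ gives $\int_Au\tilde u\,\zeta^2z^2\le\e^2\int_Au\tilde u\,z^2|\nabla\zeta|^2$. It remains to note that $|u-\tilde u|\le|z|\le\kappa$.
\end{proof}

Let $Q:=(-\frac12,\frac12)^n$ and $Q^-:=Q\cap\{x_n<0\}$. A \emph{transition sequence} is a sequence of $\e_k$-pairs $(E_k,u_k)$ in $Q$ such that $\e_k\to0$ and $\chi_{E_k}\to\chi_{Q^-}$ in $L^1(Q)$. We define
\begin{equation}\label{sigma}
\sigma:=\inf\Big\{\liminf_{k\to\infty}\frac1{\e_k}\int_Q\rho_{E_k}(u_k)\Big\},
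\end{equation}
where the infimum runs over all transition sequences. It depends only on $n$ and $\kappa$.

Lemma \ref{le:local}(b), with $\Omega=Q$, $E=Q^-$, $g=\chi_E$ and $\zeta=1$, shows that $\sigma<\infty$. By a diagonal argument there is an \emph{optimal} transition sequence, along which the quantity in \eqref{sigma} converges to $\sigma$. For this sequence, Lemma \ref{le:local}(a) gives
\begin{equation}\label{loc}
\Psi(u_k)\to\chi_{Q^-}\qquad\text{in }L^1_{\rm loc}(Q).
\end{equation}
The same lemma and the lower semicontinuity of the total variation give $C\sigma\ge P(Q^-;\frac12Q)$. Hence $\sigma>0$.

\subsection{Proof of Theorem \ref{th:iso}}

\begin{proposition}\label{pr:liminf}
Let $\e_k\to0$ and $\sup_k\Fcal_{\e_k}(E_k)<\infty$. Then a subsequence of $(\chi_{E_k})$ converges in $L^1(\Omega)$ to some $\chi_E$ with $\sigma P(E;\Omega)\le\liminf_k\Fcal_{\e_k}(E_k)$.
\end{proposition}

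\begin{proof}
We may assume that the lower limit is a limit. Let $u_k$ be the states. By Lemma \ref{le:local}(a), $\Psi(u_k)$ is bounded in $BV(\Omega)$ and $\chi_{E_k}-\Psi(u_k)\to0$ in $L^1(\Omega)$. Along a subsequence, therefore, $\chi_{E_k}\to\chi_E$ with $P(E;\Omega)<\infty$, and the measures $\mu_k:=\e_k^{-1}\rho_{E_k}(u_k)\,dx$ converge weakly-$*$ in $\Omega$ to a measure $\mu$. Let $\theta$ be the density of $\mu$ with respect to $|D\chi_E|$. It suffices to prove that $\theta\ge\sigma$ almost everywhere with respect to $|D\chi_E|$.

We use De Giorgi's structure theorem and the differentiation theorem for measures \cite{AFP}. For $|D\chi_E|$-a.e.\ $x$ there is a rotation $O$ such that, with $Q_r:=x+rOQ$ and as $r\to0$,
\[
r^{1-n}\mu(\overline{Q_r})\to\theta(x),\qquad\chi_E(x+rO\,\cdot)\to\chi_{Q^-}\ \text{ in }L^1(Q).
\]
Take $r_i\to0$, and then $k_i$ so large that
\[
\e_{k_i}\le r_i^2,\qquad|E_{k_i}\triangle E|\le r_i^{n+1},\qquad\mu_{k_i}(Q_{r_i})\le\mu(\overline{Q_{r_i}})+r_i^n .
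\]
Rescaling $(E_{k_i},u_{k_i})$ from $Q_{r_i}$ to $Q$ produces a transition sequence with parameters $\e_{k_i}/r_i$. For it, the quantity in \eqref{sigma} equals $r_i^{1-n}\mu_{k_i}(Q_{r_i})$. Hence $\sigma\le\theta(x)$.
\end{proof}

\begin{proposition}\label{pr:limsup}
One has $\displaystyle\limsup_{\e\to0}\min_{|E|=V}\Fcal_\e(E)\le\sigma I_\Omega(V)$.
\end{proposition}

\begin{proof}
{\bf Step 1.} We reduce to polyhedra. Let $E_0$ solve \eqref{iso}. Since $\Omega$ is Lipschitz, there are polyhedral sets $\Pi_k$ with $|(\Pi_k\cap\Omega)\triangle E_0|\to0$ and $P(\Pi_k;\Omega)\to P(E_0;\Omega)$ \cite[Proposition 15]{ADM}. Given $\delta>0$, fix two cubes in $\Omega$ of side at most $\delta$, meeting respectively $\Omega\setminus E_0$ and $E_0$ in positive measure. For large $k$, we restore the volume $V$ by adding a subcube of the first or removing a subcube of the second. This adds at most $2n\delta^{n-1}$ to the perimeter. It is therefore enough to bound the upper limit by $\sigma P$, where $P:=P(E;\Omega)$, when $E=\Pi\cap\Omega$ with $\Pi$ polyhedral and $|E|=V$.

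{\bf Step 2.} We choose a model for the interface. Fix $\lambda\in(0,\frac18)$ and an optimal transition sequence $(E_k,u_k)$. Its restriction to $\tau Q$, $0<\tau<1$, becomes a transition sequence after a dilation. Hence
\[
\liminf_k\frac1{\e_k}\int_{\tau Q}\rho_{E_k}(u_k)\ge\sigma\tau^{n-1},\qquad
\limsup_k\frac1{\e_k}\int_{Q\setminus\tau Q}\rho_{E_k}(u_k)\le\sigma(1-\tau^{n-1}).
\]
By this, \eqref{loc} and Fubini's theorem, we can fix one term of the sequence, an $\eta$-pair $(F,w)$ with $\eta\le\lambda^4$, and a number $t\in(1-2\lambda,1-\lambda)$, such that
\begin{equation}\label{model}
\frac1\eta\int_Q\rho_F(w)\le\sigma+\lambda,\qquad
\frac1\eta\int_{Q\setminus(1-4\lambda)Q}\rho_F(w)\le C\lambda,\qquad
\int_{\partial(tQ)}|\Psi(w)-\chi_{Q^-}|\le\lambda .
\end{equation}
Since $\eta\le\lambda/2$, the bound \eqref{grad} holds for this pair in $tQ$.

{\bf Step 3.} We copy the model along the faces of $\Pi$. From now on $\lambda$ and $\eta$ are fixed, $\e\to0$, and $r:=\e/\eta$. Using a grid on each face, we find $N=N(\e)$ disjoint cubes $Q_i=\Phi_i(Q)\subset\Omega$, where $\Phi_i$ is a similarity of ratio $r$, such that
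\[
E\cap Q_i=\Phi_i(Q^-),\qquad Nr^{n-1}\to P .
\]
Write $\tau Q_i:=\Phi_i(\tau Q)$ and $w_i:=w\circ\Phi_i^{-1}$. Define a set $E_\e$ and a function $g$ by
\[
(\chi_{E_\e},g):=(\chi_{\Phi_i(F)},\Psi(w_i))\ \text{ in }tQ_i,\qquad(\chi_{E_\e},g):=(\chi_E,\chi_E)\ \text{ elsewhere}.
\]
Then $|E_\e|=V+O(r)$. We restore the volume $V$ by adding or removing a ball of radius $O(r^{1/n})$, centered at a fixed interior point of $\Omega\setminus E$ or of $E$, and we set $g=\chi_{E_\e}$ in this ball. For small $\e$ the ball does not meet the cubes, and its perimeter tends to zero. Let $u$ be the state of $\om\chi_{E_\e}$.

Both $(E_\e,u)$ and $(E_\e,w_i)$ are $\e$-pairs in $tQ_i$. Apply Lemma \ref{le:local}(c) with a cutoff that equals $1$ on $(1-3\lambda)Q_i$ and has gradient at most $C/(\lambda r)$. This gives
\[
\frac1\e\int_{(1-3\lambda)Q_i}(u-w_i)^2\le C\e r^{n-2}\lambda^{-2}=C\eta\lambda^{-2}r^{n-1}\le C\lambda^2r^{n-1}.
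\]
By \eqref{young} and \eqref{model}, we deduce
\begin{equation}\label{inner}
\frac1\e\int_{(1-3\lambda)Q_i}\rho_{E_\e}(u)\le(\sigma+C\lambda)r^{n-1}.
\end{equation}

For the rest of $\Omega$ we use Lemma \ref{le:local}(b). Choose $0\le\zeta\le1$ vanishing on each $(1-4\lambda)Q_i$, equal to $1$ outside $\bigcup_i(1-3\lambda)Q_i$, and with $|\nabla\zeta|\le C/(\lambda r)$. As above, $\e\into|\nabla\zeta|^2\le C\lambda^2Nr^{n-1}$. The two terms containing $g$ receive the following contributions.
\begin{itemize}
\item Each shell $tQ_i\setminus(1-4\lambda)Q_i$ gives at most $C\lambda r^{n-1}$, by Lemma \ref{le:local}(a) and \eqref{model}.
\item The jump of $g$ across each $\partial(tQ_i)$ gives at most $\lambda r^{n-1}$, by \eqref{model}.
\item Outside the closures of the cubes $tQ_i$ we have $g=\chi_{E_\e}$, and the variation of $g$ there is $P-Nt^{n-1}r^{n-1}+o(1)\le C\lambda P+o(1)$.
\end{itemize}
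Adding these bounds to \eqref{inner}, we get $\limsup_{\e\to0}\Fcal_\e(E_\e)\le(\sigma+C\lambda)P$. Since $\lambda$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iso}]
Let $d_k\to0^+$ and let $m_k=\om\chi_{E_k}$ be maximizers. By Proposition \ref{pr:limsup}, $\Fcal_{\e_k}(E_k)$ is bounded. Proposition \ref{pr:liminf} provides a subsequential limit $E$, which has measure $V$, and
\[
\sigma I_\Omega(V)\le\sigma P(E;\Omega)\le\liminf_k\Fcal_{\e_k}(E_k)\le\limsup_k\Fcal_{\e_k}(E_k)\le\sigma I_\Omega(V).
\]
As $\sigma>0$, the set $E$ solves \eqref{iso}. The expansion of $\max_\Mcal J_d$ follows from \eqref{deficit}.
\end{proof}

\begin{corollary}\label{cor:square}
Let $\Omega=(0,1)^2$, let $s,\om$ be constant, and assume $V=M/\om<1/\pi$. If $d_k\to0^+$, any corresponding sequence of optimal sets has a subsequence converging in measure to a quarter disc of area $V$ centered at a vertex.
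\end{corollary}

\begin{proof}
By even reflection, a subset of the square of area $V$ becomes a subset of the torus $(\R/2\mathbb Z)^2$ of area $4V<4/\pi$, with four times the relative perimeter. For such areas the isoperimetric sets of this torus are the discs \cite{HHM}. A disc is invariant under both reflections exactly when its center is a vertex of the square. Hence the solutions of \eqref{iso} are the four quarter discs, and Theorem \ref{th:iso} applies.
\end{proof}

The two-dimensional simulation in \cite{BGP} has $V=0.2$, which lies in this range.

\end{document}
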